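# Transfer Learning under Common Principal Components: Optimal Rates and the Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Related populations often share their principal axes while having very different variances along them. We study what such sources contribute to the estimation of a $d\times d$ target covariance matrix. The data are Gaussian, and there is a fixed number $K$ of sources with $n_s$ observations each. The source covariance matrices commute and have eigenvalues in a fixed positive interval. The target, observed $n_t$ times, has bounded norm and is diagonal or bandable in their unknown common eigenbasis. No closeness to the sources, low rank or eigengap is assumed.

When $\log n_s\lesssim\log d\lesssim n_t^{1/5}$, we determine the minimax rate under the spectral norm for every configuration of source eigenvalues, and attain it with a data-driven polynomial-time estimator. If the axes are shared exactly, the source eigenvalues are well spread and $n_s\ge n_t$, the rate is $1\wedge(d/n_{\rm eff}+\log d/n_t)$. The effective sample size $n_{\rm eff}$ is $\sqrt{n_sn_t}$ for one source, $n_s/\log(en_s/n_t)$ for two, and $n_s$ for three or more. The estimator uses the resolvent of a Dirac-type matrix formed from the source sample covariance matrices. For $K\ge3$ and joint eigenvalues separated at the scale $d^{-1/K}$, the same construction recovers all common axes at the optimal rate $d/n_s$.

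*MSC2020 subject classifications:* Primary 62H12; secondary 62H25, 62C20, 60B20.

*Keywords and phrases:* Bandable structure, common principal components, joint diagonalization, minimax rate, phase transition, spectral localizer, transfer learning.

## 1. Introduction

A large covariance matrix cannot be estimated from a small sample without further information. One kind of information is structure. If the variables have a known order and covariances decay away from the diagonal, banding and tapering are consistent even when the dimension far exceeds the sample size [4, 6]. Another kind is auxiliary data from related populations.

Cai and Kim [5] combined the two. They found the minimax rate when the target and a source are both bandable in a known order and differ by a matrix of small $\ell_1$-norm. Their optimal rule either pools the two samples or ignores the source. In particular, the source stops helping once its distance from the target exceeds the error of the target-only estimator.

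This leaves a basic question open. Can a source help when it is far from the target and no useful order of the variables is known? The classical description of related but unequal covariance matrices is Flury's common principal components model [10], in which the groups share eigenvectors and have unrelated eigenvalues. Under this model the sources do not reveal the target variances. They can, however, supply the coordinates and the notion of distance that banding requires. We determine how much this is worth.

### 1.1. Formulation of the problem

Fix an integer $K\ge1$ and a constant $M\ge2$, and let $d,n_t\ge2$. We observe $n_t$ vectors from $N(0,\Sigma^{(t)})$ and, for each $g\in[K]$, $n_s$ vectors from $N(0,\Sigma^{(g)})$. All observations are independent. The sources satisfy

$$\Sigma^{(g)}=\sum_{j=1}^d\lambda_{jg}u_ju_j^\top,\qquad \lambda_j:=(\lambda_{j1},\dots,\lambda_{jK})\in[1,M]^K,$$

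for an unknown orthonormal basis $u_1,\dots,u_d$. We call $\lambda=(\lambda_j)_{j\le d}$ the *joint spectrum*. Its points may be arbitrarily close or equal. For $K=1$, only the eigenvalue bounds restrict the source.

Call a matrix $A$ *$h$-banded* if $u_j^\top Au_k=0$ whenever $|\lambda_j-\lambda_k|>h$. For $\alpha>0$ and $\delta\ge0$, the model $\mathcal P_{\lambda,\alpha,\delta}$ consists of all distributions as above with joint spectrum $\lambda$, an arbitrary basis, $0\preceq\Sigma^{(t)}\preceq MI$, and

$$\min_{A\ h\text{-banded}}\|\Sigma^{(t)}-A\|\le(\delta/h)^\alpha\qquad\text{for all }h>0.\tag{1}$$

Here $\|\cdot\|$ is the spectral norm. Condition (1) covers three situations.

- **Common principal components.** The case $\delta=0$ says that the target commutes with every source. Its eigenvalues are arbitrary in $[0,M]$.
- **Almost commuting matrices.** If $\max_g\|[\Sigma^{(t)},\Sigma^{(g)}]\|\le\epsilon$, then (1) holds with $\alpha=1$ and $\delta=C\epsilon$. To see this, conjugate $\Sigma^{(t)}$ by $\exp(i\sum_gt_g\Sigma^{(g)})$ and average over a symmetric random vector $t$ with $\mathbb E|t|\le C/h$ whose characteristic function vanishes outside the ball of radius $h$.
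- **Bandable matrices.** For $K=1$, $\lambda_j=1+j/d$ and $\delta\asymp1/d$, the model contains the usual bandable class with decay rate $\alpha$, expressed in an unknown ordered basis.

### 1.2. Main results and our contribution

Let $N(h):=\max_j\#\{k:|\lambda_k-\lambda_j|\le h\}$, and define

$$\Phi^{\rm CPC}:=\max_j\sum_{k=1}^d\frac1{n_t+n_s|\lambda_j-\lambda_k|^2},\qquad
\Phi:=\Phi^{\rm CPC}+\inf_{h>0}\Big\{\Big(\frac\delta h\Big)^{2\alpha}+\frac{N(h)}{n_t}\Big\}+\frac{\log d}{n_t}.\tag{2}$$

Our upper and lower bounds match under the following growth condition.

**Assumption 1.** For a fixed constant $C_0$, we have $\log n_s\le C_0\log d$ and $(\log d)^5\le C_0n_t$.

Under Assumption 1 we prove that, for every joint spectrum,

$$\inf_{\widehat\Sigma}\ \sup_{\mathcal P_{\lambda,\alpha,\delta}}\mathbb E\|\widehat\Sigma-\Sigma^{(t)}\|^2\asymp1\wedge\Phi.\tag{3}$$

The constants do not depend on $\lambda$ or $\delta$. The lower bound allows $\lambda$ to be known. The upper bound is attained by one polynomial-time estimator that uses only $M$ and an upper bound on $\alpha$.

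The rate has a phase transition in the number of sources. Take $\delta=0$, a well-spread spectrum, and $n_t$ of order $(\log d)^5$. With one source, consistency requires $n_s\gg d^2/n_t$. With three sources, $n_s\gg d$ is necessary and sufficient. Three populations that are all far from the target can thus do the work of a nearly quadratic sample from one population.

The summands of $\Phi^{\rm CPC}$ resemble the asymptotic variances that Flury [11] obtained for fixed $d$ and distinct eigenvalues. That theory does not cover growing dimension or clustered spectra. High-dimensional work on shared eigenstructure has concentrated on a common low-dimensional subspace; see Franks and Hoff [13], Yoon et al. [23] and Agterberg [1]. In our problem all $d$ axes carry signal. We are not aware of an earlier minimax rate for this problem, even for $K=1$ and $\delta=0$.

For $K\ge2$ there is also a computational difficulty, because the sample covariance matrices do not commute. Standard joint diagonalization algorithms such as [7] optimize a nonconvex criterion. He and Kressner [16] proved a global guarantee for diagonalizing a random linear combination under arbitrary perturbations. Their gap-free bound multiplies the Frobenius norm of the perturbation by a factor of order $d^{3.5}$. In our setting that norm is of order $d/\sqrt{n_s}$ and may diverge, yet the randomness of the perturbation permits optimal estimation.

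Our main tool is a version of the *spectral localizer*, which Loring [18] used to study almost commuting matrices. We prove that high powers of its inverse form an approximate partition of unity in the true eigenbasis, at scales far below the spectral norm of the sampling error. Related effects are known in physics: the stability of Dirac operators under weak disorder [12], and the contrast between the Hermitian and non-Hermitian Rosenzweig–Porter models [22, 8]. The proof uses Gaussian integration by parts and the Poincaré inequality, in the manner of [15], together with the matrix inequalities of [2, 3].

### 1.3. Organization and notation

Section 2 gives the estimator and the matching bounds. Section 3 treats adaptation, Section 4 treats recovery of the axes, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $L:=\log(d+n_s)$. The sample covariance matrices are $S_t$ and $S_1,\dots,S_K$, computed with the known zero means. Throughout, $J\ge2$ is a fixed integer and $0<\alpha\le J-1$. Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K,M,J$ and on the constants of any assumption invoked.

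## 2. Optimal transfer learning

### 2.1. Estimation method and minimax upper bound

Put $q=2^K$, $\mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. The real symmetric $q\times q$ matrices

$$\gamma_0=\mathsf Z^{\otimes K},\qquad\gamma_g=\mathsf Z^{\otimes(g-1)}\otimes\mathsf X\otimes I_2^{\otimes(K-g)}\quad(g\in[K])$$

anticommute with one another and square to the identity. For a bandwidth $h\in(0,1]$ and a location $x\in\mathbb R^K$, define

$$D_x:=\gamma_0\otimes I_d+\sum_{g=1}^K\gamma_g\otimes(S_g/h-x_gI_d),\qquad R_x:=D_x^{-1}.$$

Anticommutation gives $D_x^2\succeq I$, so $\|R_x\|\le1$.

Let $\ell$ be the smallest power of two that is at least $2K+2$, and let $m=2\ell$. View $R_x^m$ as a $q\times q$ array of $d\times d$ blocks, and let $F_x$ be the average of its diagonal blocks. Then $0\prec F_x\preceq I$. Without sampling error we would have

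$$F_x=\sum_j\big(1+|\lambda_j/h-x|^2\big)^{-m/2}u_ju_j^\top.$$

This is a smooth version of the projection onto the axes whose joint eigenvalues lie near $hx$.

On the grid $\mathcal X:=\mathbb Z^K\cap[0,(M+1)/h]^K$, define the *localized tapering operator*

$$\mathfrak T_h(A):=\Big(\sum_{x\in\mathcal X}F_x^2\Big)^{-1}\sum_{x\in\mathcal X}F_xAF_x.$$

It plays the role of the blockwise tridiagonal operator of [5], with overlapping blocks learned from the sources. Let $\Pi$ symmetrize a matrix and then clip its eigenvalues to $[0,M]$. The estimator is

$$\widehat\Sigma_h:=\Pi\big[S_t-(\mathrm{Id}-\mathfrak T_h)^J(S_t)\big].$$

The iteration is the familiar twicing device for reducing bias. Finally, set

$$\widehat\Sigma_\infty:=\Pi[S_t],\qquad h_0:=\sqrt{n_t/n_s},\qquad\mathcal H:=\{2^ih_0:i=0,1,\dots,\ 2^ih_0\le1\}\cup\{\infty\}.$$

**Theorem 2.1 (Localized tapering estimator).** *For every $\lambda$, every $\delta\ge0$ and $h_0\le h\le1$,*

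$$\sup_{\mathcal P_{\lambda,\alpha,\delta}}\mathbb E\|\widehat\Sigma_h-\Sigma^{(t)}\|^2\lesssim\Phi^{\rm CPC}+\Big(\frac\delta h\Big)^{2\alpha}+\frac{N(h)+L}{n_t}+\frac{L^6}{n_t^2}.\tag{4}$$

*For all sample sizes, some $h\in\mathcal H$ has maximal risk $\lesssim1\wedge(\Phi+L/n_t+L^6/n_t^2)$. Under Assumption 1, this is of order $1\wedge\Phi$.*

When $\delta=0$ and $n_s\ge n_t$, one can take $h=h_0$, which depends only on the sample sizes.

### 2.2. Matching lower bound

**Theorem 2.2 (Minimax lower bound).** *For every $\lambda$, every $\delta\ge0$ and every estimator $\widehat\Sigma$, which may depend on $(\lambda,\alpha,\delta)$,*

$$\sup_{\mathcal P_{\lambda,\alpha,\delta}}\mathbb E\|\widehat\Sigma-\Sigma^{(t)}\|^2\gtrsim1\wedge\Phi.$$

Theorems 2.1 and 2.2 give (3). To make the rate explicit, call $\lambda$ *well spread* if $N(h)\le C_1(dh^K+\log d)$ for all $h>0$, with $C_1$ fixed. Regular grids are well spread. By Chernoff's bound, so are independent draws from a bounded density, with probability tending to one.

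**Corollary 2.3 (One, two and three sources).** *Suppose that Assumption 1 holds, $n_s\ge n_t$ and $\lambda$ is well spread. With $n_{\rm eff}$ as in Table 1, the minimax risk is of order*

$$1\wedge\Bigg[\frac d{n_{\rm eff}}+\bigg\{\Big(\frac{d\delta^K}{n_t}\Big)^{\frac{2\alpha}{2\alpha+K}}\wedge\frac d{n_t}\bigg\}+\frac{\log d}{n_t}\Bigg].\tag{5}$$

*No joint spectrum in $[1,M]^K$ gives a risk of smaller order.*

**Table 1.** The value of the sources under the conditions of Corollary 2.3.

| Sources | $n_{\rm eff}$ | Condition for consistency when $\delta=0$ and $n_t\to\infty$ |
|---|---|---|
| $K=1$ | $\sqrt{n_sn_t}$ | $n_sn_t\gg d^2$ |
| $K=2$ | $n_s/\log(en_s/n_t)$ | $n_s\gg d\log(en_s/n_t)$ |
| $K\ge3$ | $n_s$ | $n_s\gg d$ |

The three cases arise from the integral $(d/n_s)\int_{h_0}^2r^{K-3}\,dr$. With one source, the error comes mainly from axes with nearly equal source variances, which the target sample must help to separate. With three or more, such pairs are rare and distant pairs dominate. With two, all scales contribute equally.

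For $K=1$ and $\delta\asymp1/d$, the last two terms of (5) are the bandable rate of Cai, Zhang and Zhou [6]. The extra term $d/\sqrt{n_sn_t}$ is the price of learning the basis and its order from the source.

## 3. Adaptive transfer learning

For $\delta>0$, the best bandwidth depends on $(\lambda,\alpha,\delta)$. We select it by comparing candidates in a few directions on held-out data, following the minimum-distance method of Devroye and Lugosi [9] and Goldenshluger [14].

**Algorithm 1 (Adaptive localized tapering).**

1. Split the target sample into halves, with sample covariance matrices $S'$ and $S''$.
2. Compute $\widehat\Sigma_h$ for all $h\in\mathcal H$, treating the first half as the target sample.
3. For each pair of candidates, take a unit eigenvector of their difference whose eigenvalue has the largest modulus. Let $\mathcal W$ be the set of these vectors.
4. Return the candidate $\widehat\Sigma$ that minimizes $\max_{w\in\mathcal W}|w^\top(\widehat\Sigma_h-S'')w|$.

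**Theorem 3.1 (Adaptivity).** *Simultaneously for all $\lambda$, all $\delta\ge0$ and all $\alpha\in(0,J-1]$, the output of Algorithm 1 satisfies*

$$\sup_{\mathcal P_{\lambda,\alpha,\delta}}\mathbb E\|\widehat\Sigma-\Sigma^{(t)}\|^2\lesssim1\wedge\Big(\Phi+\frac L{n_t}+\frac{L^6}{n_t^2}\Big).$$

*Under Assumption 1, it therefore attains the minimax rate in each of these models.*

Once the sample covariance matrices are formed, the algorithm uses $O(1+(n_s/n_t)^{K/2})$ products, inversions and eigendecompositions of matrices of order at most $2^Kd$.

## 4. Recovery of the common principal components

When the joint eigenvalues are distinct, the matrices $F_x$ also estimate the individual axes from the sources alone. Suppose that $\min_{j\ne k}|\lambda_j-\lambda_k|\ge\xi$ for a known $\xi\in(0,1]$.

**Algorithm 2 (Joint diagonalization).**

1. Take $h=c_*\xi$ for a sufficiently small constant $c_*$, and put $b=\frac12(4K+4)^{-m/2}$.
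2. Collect a leading unit eigenvector of every $F_x$, $x\in\mathcal X$, with $\|F_x\|\ge b$.
3. Return a maximal subcollection whose pairwise inner products have modulus at most $1/2$. If its size is not $d$, return any orthonormal basis.

We use the loss $\min_\pi\max_j\min_\pm|\widehat u_{\pi(j)}\pm u_j|^2$, where $\pi$ ranges over permutations.

**Theorem 4.1 (Recovery of the axes).** *Let $\Psi:=n_s^{-1}\max_j\sum_{k\ne j}|\lambda_j-\lambda_k|^{-2}$. Under the separation condition above, Algorithm 2 has risk $\lesssim\Psi+L^3/(n_s\xi^2)$ for every basis. Every estimator based on the sources has risk $\gtrsim1\wedge\Psi$ for some basis.*

*In particular, if $K\ge3$, $\xi\asymp d^{-1/K}$ and $\log n_s\lesssim\log d$, the minimax risk is of order $1\wedge(d/n_s)$. If $K=1$, it is at least of order $1\wedge(d^2/n_s)$.*

## 5. Discussions

A source can be valuable without being close to the target. In the model studied here, its value is determined by how well the joint spectrum separates the principal axes, as measured by $\Phi^{\rm CPC}$. Our rate does not exploit any closeness of eigenvalues, so it complements that of [5].

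Several restrictions remain. The proofs use Gaussian data and equal source sample sizes. The target may be misaligned, but the sources must commute with one another exactly. The constants and the running time grow quickly with $K$, and we have not studied numerical performance. Outside Assumption 1, the bounds differ by the additive remainder $L/n_t+L^6/n_t^2$. It would be interesting to treat a growing number of sources, as well as the nonorthogonal mixing that arises in blind source separation.

## Supplementary Material A. Proofs of the main theorems

### A.1. Notation and two propositions

For the upper bounds, orthogonal equivariance lets us assume that $u_j=e_j$, so that $\Sigma^{(g)}=\Lambda_g$ is diagonal. Fix $h\in(0,1]$ and put

$$z_j=\lambda_j/h,\qquad\psi_{jk}=(1+|z_j-z_k|)^{-1},\qquad d_h=\max_j\sum_k(1+|z_j-z_k|^2)^{-1},$$

$$\tau=(n_sh^2)^{-1/2},\qquad\rho=\tau\sqrt{d_h}.$$

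Note that $\sum_k\psi_{jk}^2\le d_h$ and $\tau\le\rho$. Both propositions below assume that

$$\varepsilon:=\rho+\tau L^{3/2}\le c_0\tag{A.1}$$

for a sufficiently small constant $c_0$. This implies $d/n_s\lesssim\rho^2$, $h\ge n_s^{-1/2}$ and $\log|\mathcal X|\lesssim L$.

Let $E_j=I_q\otimes e_j$. For a $qd\times qd$ matrix $A$, write $A_{jk}=E_j^\top AE_k$, which is a $q\times q$ matrix. Let $\mathcal V=\mathrm{span}(\gamma_0,\dots,\gamma_K)$. If $V=\sum_gv_g\gamma_g$, then $V^2=|v|^2I$. Hence $\|V\|=|v|$, and $V^{-1}\in\mathcal V$ when $V\ne0$. Also $\gamma_g\mathcal V\gamma_g=\mathcal V$.

**Proposition A.1 (Deterministic approximation).** *Under (A.1), there are nonrandom $V_j(x)\in\mathcal V$, for $j\in[d]$ and $x\in\mathbb R^K$, with the following properties. Write $\phi_{xj}=\|V_j(x)\|^{-1}$.*

*(a) $V_j(x)=\gamma_0+\sum_{g=1}^K\{z_{jg}\beta_g(x)-x_g\gamma_g\}$, where $\|\beta_g(x)-\gamma_g\|\lesssim\rho$.*

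*(b) There are $y_j\in[0,(M+1)/h]^K$ such that $\frac12\le\phi_{xj}(1+|x-y_j|^2)^{1/2}\le2$ for all $x$.*

*(c) $\|\mathbb E(R_x)_{jj}-V_j(x)^{-1}\|\lesssim\tau^2\phi_{xj}^2$ and $\mathbb E\|R_xE_j\|_F^2\asymp\phi_{xj}^2$.*

We record some consequences. Sums and maxima over $x$ always run over $\mathcal X$. By (a), $\|V_j(x)-V_k(x)\|\asymp|z_j-z_k|$. Together with (b), this shows that $\phi_{xj}\asymp\phi_{xk}$ whenever $|z_j-z_k|\lesssim1$, and that

$$\phi_{xj}\le2,\qquad\phi_{xj}\wedge\phi_{xk}\lesssim\psi_{jk},\qquad\sum_x\phi_{xj}^{K+1}\lesssim1,\qquad\max_x\phi_{xj}\ge(4K+4)^{-1/2}.\tag{A.2}$$

If $j$ maximizes $\phi_{xj}$, then $\phi_{xk}\lesssim\psi_{jk}$ for every $k$. A cube of diameter one contains at most $N(h)$ of the points $z_k$. Therefore

$$\sum_k\phi_{xk}^2\lesssim d_h,\qquad\nu_x:=\sum_k\phi_{xk}^{K+3}\lesssim N(h).\tag{A.3}$$

Since $\phi_{xj}\phi_{xk}\lesssim\psi_{jk}$ for all $j,k$, we also have

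$$\sum_x\phi_{xk}^{K+3}\phi_{xj}^p\lesssim\psi_{jk}^p\quad(p=1,2),\qquad\sum_x\nu_x\phi_{xj}^2\lesssim d_h.\tag{A.4}$$

Define $\bar R_x=\sum_jV_j(x)^{-1}\otimes e_je_j^\top$. For even $r$, we have $\bar R_x^r=I_q\otimes\mathrm{diag}(\phi_{xj}^r)$. We identify a family $(A_x)_{x\in\mathcal X}$ with the matrix obtained by stacking its members vertically. Its spectral norm is

$$\|(A_x)\|_{\rm col}=\Big\|\sum_xA_x^\top A_x\Big\|^{1/2}.$$

Put $\Delta_r=\|(R_x^r-\bar R_x^r)\|_{\rm col}$.

**Proposition A.2 (Localization).** *Under (A.1),*

$$\|\Delta_\ell\|_{L^4}\lesssim\varepsilon,\qquad\|\Delta_m\|_{L^4}\lesssim\rho+\tau\sqrt L+\tau^2L^3\lesssim\varepsilon.$$

*There is also an event $\mathcal G$, determined by the sources, such that $\mathbb P(\mathcal G^c)\le e^{-c/\tau^2}$ and $\max_x\operatorname{tr}F_x\lesssim N(h)$ on $\mathcal G$.*

The propositions are proved in Supplementary Material B. We also use the following theorem of Koltchinskii and Lounici [17]. If $\widehat\Theta$ is the sample covariance matrix of $n$ draws from $N(0,\Theta)$ and $t\ge1$, then with probability at least $1-e^{-t}$,

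$$\|\widehat\Theta-\Theta\|\le C\|\Theta\|(\sqrt a+a),\qquad a=\frac{\operatorname{tr}\Theta/\|\Theta\|+t}n.\tag{A.5}$$

### A.2. Proof of Theorem 2.1

Since $h\ge h_0$, we have $\tau^2\le1/n_t$ and $\rho^2\le\Phi^{\rm CPC}$. The loss is at most $M^2$. We may therefore assume (A.1) and $N(h)+L\le n_t$, since otherwise (4) is trivial.

Symmetrization does not increase the error, and clipping at most doubles it. Write $\Sigma=\Sigma^{(t)}$ and $\mathfrak T=\mathfrak T_h$. The error before applying $\Pi$ is

$$\{\mathrm{Id}-(\mathrm{Id}-\mathfrak T)^J\}(S_t-\Sigma)-(\mathrm{Id}-\mathfrak T)^J\Sigma.\tag{A.6}$$

**Step 1: comparison with a nonrandom taper.** Let $\bar F_x=\mathrm{diag}(\phi_{xj}^m)$ and $\bar H=\sum_x\bar F_x^2$. Define $\bar{\mathfrak T}$ like $\mathfrak T$, with $\bar F_x$ in place of $F_x$. By (A.2), $cI\preceq\bar H\preceq CI$. Averaging diagonal blocks does not increase the column norm, so $\|(F_x-\bar F_x)\|_{\rm col}\le\Delta_m$.

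For any two families,

$$\Big\|\sum_xP_x^\top AQ_x\Big\|\le\|(P_x)\|_{\rm col}\,\|A\|\,\|(Q_x)\|_{\rm col}.$$

Hence $\|\bar{\mathfrak T}A\|\lesssim\|A\|$. Moreover, on the event $\mathcal E=\mathcal G\cap\{\Delta_m\le c\}$ with $c$ small,

$$\|\mathfrak TA-\bar{\mathfrak T}A\|\lesssim\Delta_m\|A\|\qquad\text{for all }A.\tag{A.7}$$

By Markov's inequality, $\mathbb P(\mathcal E^c)\lesssim\tau^2+\mathbb E\Delta_m^2$.

**Step 2: action on banded matrices.** The map $\bar{\mathfrak T}$ is an entrywise multiplier, so it preserves bandedness. We claim that

$$\|A-\bar{\mathfrak T}A\|\lesssim u\|A\|\qquad\text{if $A$ is $uh$-banded and }0<u\le1.\tag{A.8}$$

Put $Z_g=\Lambda_g/h$. The function $t\mapsto e^{itZ_g}Ae^{-itZ_g}$ has frequencies in $[-u,u]$ and constant norm $\|A\|$. Bernstein's inequality for functions of exponential type gives $\|[A,Z_g]\|\le u\|A\|$.

Since $\bar{\mathfrak T}A-A=\bar H^{-1}\sum_x\bar F_x[A,\bar F_x]$, it suffices to bound the column norm of $Y_x=I_q\otimes[A,\bar F_x]$. By Proposition A.1(a),

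$$Y_x=-\sum_{i=1}^m\bar R_x^i\Big(\sum_g\beta_g(x)\otimes[A,Z_g]\Big)\bar R_x^{m+1-i}.$$

Partition $\mathbb R^K$ into unit cubes $Q$. Let $P_Q$ project onto the blocks $j$ with $z_j\in Q$, and choose one such index $j(Q)$ for each occupied cube. Then $P_{Q'}Y_xP_Q=0$ unless $Q'$ equals or touches $Q$. The values of $\phi$ on neighboring cubes are comparable, so $\|Y_xP_Q\|\lesssim u\|A\|\phi_{x,j(Q)}^{m+1}$. By (A.2),

$$\sum_x|Y_xw|^2\le3^K\sum_Q\sum_x\|Y_xP_Q\|^2|P_Qw|^2\lesssim u^2\|A\|^2|w|^2.$$

This proves (A.8).

**Step 3: bias.** By (1), there are $2^{-i}h$-banded matrices $B_i$ with $\|\Sigma-B_i\|\le(2^i\delta/h)^\alpha$. The joint spectrum is finite, so for large $i$ the matrix $B_i$ is banded at every positive bandwidth. By (A.8), it is then fixed by $\bar{\mathfrak T}$. Telescoping, and applying (A.8) $J$ times to each $B_i-B_{i+1}$, gives

$$\|(\mathrm{Id}-\bar{\mathfrak T})^J\Sigma\|\lesssim(\delta/h)^\alpha\Big(1+\sum_{i\ge0}2^{-iJ}2^{i\alpha}\Big)\lesssim(\delta/h)^\alpha.$$

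By (A.7), the second term of (A.6) is $O((\delta/h)^\alpha+\Delta_m)$ on $\mathcal E$.

**Step 4: target noise.** The polynomial $1-(1-t)^J$ is divisible by $t$. On $\mathcal E$, the norm of the first term of (A.6) is therefore at most a constant times

$$\Big\|\sum_xF_x(S_t-\Sigma)F_x\Big\|\le\Big\|\sum_xF_x\Big\|\max_x\big\|F_x^{1/2}(S_t-\Sigma)F_x^{1/2}\big\|.$$

Here $\|\sum_xF_x\|\le\|(R_x^\ell)\|_{\rm col}^2\lesssim(1+\Delta_\ell)^2$. Condition on the sources. On $\mathcal G$, the matrix $F_x^{1/2}\Sigma F_x^{1/2}$ has norm at most $M$ and trace $O(N(h))$. By (A.5) and a union bound, the maximum has conditional second moment $O((N(h)+L)/n_t)$. Combining the four steps with Proposition A.2 proves (4).

**Step 5: choice of bandwidth.** By (A.5), $\widehat\Sigma_\infty$ has risk $O(d/n_t)$. If $h_0>1$, then $d/n_t\lesssim\Phi^{\rm CPC}$ and we are done. Otherwise, consider any $h$ in the infimum in (2).

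- If $h\le h_0$, use $h_0$ and the inequality $N(h_0)/n_t\le2\Phi^{\rm CPC}$.
- If $h_0<h\le1$, use the largest element of $\mathcal H$ not exceeding $h$.
- If $h>1$, then $N(h)\gtrsim d$ by the pigeonhole principle, so use $\widehat\Sigma_\infty$. ∎

### A.3. Proof of Theorem 2.2

If $A,B\succeq I/2$, then $\mathrm{KL}(N(0,A),N(0,B))\le2\|A-B\|_F^2$. We use Assouad's lemma [20] in the following form. Suppose that a family of distributions is indexed by signs $\theta_k$, and that changing one sign gives divergence at most one. Then the maximal squared Euclidean risk for estimating $(\theta_ka_k)_k$ is at least $c\sum_ka_k^2$. We apply this to the first column of $\Sigma^{(t)}$, whose error is at most the spectral error.

**The term $\log d/n_t$.** Keep the sources fixed and diagonal. Take as targets $I$ and $I+\epsilon e_je_j^\top$ for $j\in[d]$, with $\epsilon^2=c(1\wedge\log d/n_t)$. They are $\epsilon$-separated, and the divergences from the first hypothesis are at most $2c\log d$. Fano's method [20, Theorem 2.5] gives the bound $c'(1\wedge\log d/n_t)$. In particular, the risk is $\gtrsim1/n_t$.

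**The term $\Phi^{\rm CPC}$.** Relabel so that $j=1$ attains the maximum in (2) and $r_k:=|\lambda_k-\lambda_1|$ is nondecreasing in $k$. For $k\ge2$, put

$$\epsilon_k^2=\frac c{(1\vee\Phi^{\rm CPC})(n_t+n_sr_k^2)},\qquad\text{so that }\sum_k\epsilon_k^2\le c.$$

Let $O_k$ rotate the plane $(e_1,e_k)$ through the angle $\theta_k\epsilon_k$. Set

$$U=O_d\cdots O_2,\qquad\Sigma^{(g)}=U\Lambda_gU^\top,\qquad\Sigma^{(t)}=I+Ue_1e_1^\top U^\top.$$

These matrices commute, so they belong to the model for every $\delta$.

Now change $\theta_k$. The outer rotations $O_d,\dots,O_{k+1}$ do not affect Frobenius distances. Conjugating $\Lambda_g-\lambda_{1g}I$ by $O_{k-1}\cdots O_2$ gives a block diagonal matrix whose leading $k\times k$ block has norm at most $r_k$. This is where the order of the rotations is used. The rotation $O_k$ acts only on that block, and it changes by at most $3\epsilon_k$ in Frobenius norm. Thus each source changes by at most $6\epsilon_kr_k$, and the target by at most $6\epsilon_k$. The total divergence is $O(\epsilon_k^2(n_t+n_sr_k^2))$, which is at most one for small $c$.

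The vector $u_1=Ue_1$ has coordinates

$$(u_1)_1=\prod_{l\ge2}\cos\epsilon_l,\qquad(u_1)_k=\theta_k\sin\epsilon_k\prod_{2\le l<k}\cos\epsilon_l.\tag{A.9}$$

Hence $\Sigma^{(t)}_{k1}=\theta_ka_k$, where $a_k\ge\epsilon_k/2$ does not depend on $\theta$. Assouad's lemma gives risk $\gtrsim(\Phi^{\rm CPC}-1/n_t)/(1\vee\Phi^{\rm CPC})$. Together with the bound of order $1/n_t$, this gives $1\wedge\Phi^{\rm CPC}$.

**The banding term.** If $\delta=0$, this term is at most $N(h_0)/n_t\le2\Phi^{\rm CPC}$. Let $\delta>0$, and keep the sources fixed and diagonal. Given $h$ with $N=N(h)\ge2$, relabel so that $|\lambda_k-\lambda_1|\le h$ for $k\le N$. Take

$$\Sigma^{(t)}=I+\epsilon\sum_{k=2}^N\theta_k(e_1e_k^\top+e_ke_1^\top),\qquad(N-1)\epsilon^2=c\min\{(\delta/h)^{2\alpha},\,N/n_t,\,1\}.$$

This matrix is $h$-banded and lies within $(\delta/h)^\alpha$ of $I$, so it satisfies (1). Assouad's lemma bounds the risk below by a constant times the displayed minimum. For $N=1$, the same conclusion follows from the bound of order $1/n_t$.

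Let $h_*=\inf\{h:(\delta/h)^{2\alpha}\le N(h)/n_t\}\in(0,\infty)$. Taking $h=2h_*$ gives risk $\gtrsim1\wedge(\delta/h_*)^{2\alpha}$. Taking $h=h_*/2$ in (2) shows that the infimum there is $O((\delta/h_*)^{2\alpha})$. ∎

### A.4. Proof of Corollary 2.3

Put $h_i=2^ih_0$. For every $r\ge0$,

$$(h_0^2+r^2)^{-1}\asymp\sum_{i\ge0}h_i^{-2}\,\mathbf 1\{r\le h_i\}.$$

Partition $[1,M]^K$ into cubes of diameter at most $h$. By Cauchy–Schwarz, every spectrum has at least $cd^2(h\wedge1)^K$ ordered pairs at distance at most $h$. Averaging over $j$ gives

$$\Phi^{\rm CPC}\gtrsim\frac d{n_s}\sum_{i\ge0}h_i^{-2}(h_i\wedge1)^K\asymp\frac d{n_{\rm eff}},\qquad N(h)\gtrsim d(h\wedge1)^K.$$

For a well-spread spectrum, the reverse inequalities hold up to additive terms of order $\log d/n_t$ and $\log d$, respectively. Minimizing $(\delta/h)^{2\alpha}+d(h\wedge1)^K/n_t$ gives the middle term of (5). ∎

### A.5. Proof of Theorem 3.1

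Let $\zeta=\max_{w\in\mathcal W}|w^\top(S''-\Sigma^{(t)})w|$. For every candidate, the definitions of $\mathcal W$ and $\widehat\Sigma$ give

$$\|\widehat\Sigma-\widehat\Sigma_h\|\le2\max_{w\in\mathcal W}|w^\top(\widehat\Sigma_h-S'')w|\le2\|\widehat\Sigma_h-\Sigma^{(t)}\|+2\zeta.$$

The loss is bounded, so we may assume $L\le n_t$. The set $\mathcal W$ is independent of $S''$ and has $O(L^2)$ elements. By (A.5) in dimension one, $\mathbb E\zeta^2\lesssim L/n_t$. Halving $n_t$ changes the bound of Theorem 2.1 only by a constant factor, and the result follows. ∎

### A.6. Proof of Theorem 4.1

We have $\rho^2\le\tau^2+\Psi$, so $\varepsilon^2\lesssim\Psi+L^3/(n_s\xi^2)$. The loss of the algorithm is bounded, so we may assume (A.1).

By (A.2), the second eigenvalue of every $\bar F_x$ is at most $(Cc_*)^m\le b/4$. Also by (A.2), each $e_j$ is the leading eigenvector of some $\bar F_x$, with eigenvalue at least $2b$. Suppose that $\Delta_m$ is below a small constant. For each retained $x$, the top eigengap of $\bar F_x$ is then at least $b/4$. By the Davis–Kahan theorem, every collected vector lies within $C\Delta_m$ of some $\pm e_j$, and every $j$ occurs. The last step of the algorithm keeps exactly one vector for each $j$. Markov's inequality handles the complementary event, so the risk is $O(\mathbb E\Delta_m^2)=O(\varepsilon^2)$.

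For the lower bound, use the rotations of Section A.3 with $n_t=0$ and with $\Psi$ in place of $\Phi^{\rm CPC}$. By (A.9), estimating $u_1$ has risk $\gtrsim1\wedge\Psi$. Throughout this family, $u_1$ is within a small constant of $e_1$. Given estimates of all the axes, choose the signed estimate nearest to $e_1$. When the loss is small, this is the vector matched to $u_1$. In every case, its squared error is at most a constant times the loss. The lower bound follows.

If $K\ge3$ and $\xi\asymp d^{-1/K}$, packing gives $N(r)\lesssim dr^K$ for $r\ge\xi$. Summing over dyadic shells gives $\Psi\asymp d/n_s$. If also $\log n_s\lesssim\log d$, then $L^3/\xi^2\lesssim d$. If $K=1$, two eigenvalues are within $M/(d-1)$ of each other, so $\Psi\gtrsim d^2/n_s$. ∎

## Supplementary Material B. Proofs of the technical results

### B.1. Gaussian tools

We use the following published results. Let $\Xi,\Xi'$ be independent standard Gaussian vectors, and let $f$ be smooth and vector valued, with polynomially bounded derivative.

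**(G1)** The Poincaré inequality states that $\mathbb E|f-\mathbb Ef|^2\le\mathbb E\|\nabla f\|_F^2$. Pisier's inequality [19] states that, for convex $\Upsilon$,

$$\mathbb E\Upsilon(f-\mathbb Ef)\le\mathbb E\Upsilon\big(\tfrac\pi2\nabla f(\Xi)\Xi'\big).$$

**(G2)** The expectation of a convex function of a centered Gaussian vector is monotone in its covariance matrix. The first and fourth moment norms of any seminorm of such a vector are comparable.

**(G3)** For a centered Gaussian matrix $X$ with both dimensions at most $p$, put

$$\sigma(X)^2=\|\mathbb EX^\top X\|\vee\|\mathbb EXX^\top\|,\qquad v(X)^2=\|\mathrm{Cov}(\operatorname{vec}X)\|.$$

Then $\mathbb E\|X\|\lesssim\sigma(X)+v(X)(\log p)^{3/2}$ by [2, Corollary 2.2 and Lemma 2.5]. If the entries are independent, the exponent $3/2$ can be replaced by $1/2$ [3, Section 3.1].

**(G4)** If $\Gamma$ has independent standard Gaussian entries, Chevet's inequality [21] gives $\mathbb E\|P\Gamma Q\|\lesssim\|P\|\|Q\|_F+\|P\|_F\|Q\|$.

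Assume (A.1) from now on. Write $S_g=n_s^{-1}\Lambda_g^{1/2}\Xi_g\Xi_g^\top\Lambda_g^{1/2}$, where the $d\times n_s$ matrices $\Xi_g$ are standard Gaussian. Put $\Xi=(\Xi_g)_g$ and $\kappa=\max_g\|\Xi_g\|/\sqrt{n_s}$. Then $\|S_g\|\le M\kappa^2$. Since $d\le n_s$, we have $\mathbb P(\kappa>2+t)\le Ke^{-n_st^2/2}$.

A dot denotes the derivative in a direction $\dot\Xi$. The derivative $\dot D$ of $D_x$ does not depend on $x$, and

$$\|\dot D\|_F+\|\dot S_g\|_F/h\lesssim\kappa\tau\|\dot\Xi\|_F,\qquad(R_x^r)^{\displaystyle\cdot}=-\sum_{i=1}^rR_x^i\dot DR_x^{r+1-i}.\tag{B.1}$$

Consequently, the linear map $\dot\Xi\mapsto P\dot DQ$ has Hilbert–Schmidt norm $O(\kappa\tau\|P\|_F\|Q\|_F)$. We use this when applying the Poincaré inequality.

**Lemma B.1.** *Let $Y$ be $\|R_xE_j\|_F^2$ or $\operatorname{tr}R_x^{2r}$, where $x\in\mathbb R^K$ and $r\in[m]$. Then $\|Y\|_{L^p}\le C_p\mathbb EY$ for $1\le p\le8$, and $\mathbb P(Y>2\mathbb EY)\le Ce^{-c/\tau^2}$.*

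*Proof.* Since $\|R_x\|\le1$, we have $|\dot Y|\le2m\|\dot D\|Y$ in both cases. For the trace, this follows from $\dot Y=-2r\operatorname{tr}(R_x^{2r+1}\dot D)$. Thus $|\nabla\log Y|\lesssim\kappa\tau$. By Jensen's inequality, Pisier's inequality and the tail bound for $\kappa$,

$$\mathbb E(Y/\mathbb EY)^t\le\mathbb Ee^{t(\log Y-\mathbb E\log Y)}\le\mathbb Ee^{Ct^2\tau^2\kappa^2}\le C'e^{C't^2\tau^2}$$

for $0\le t\tau\le c\sqrt{n_s}$. Since $1/\tau\le\sqrt{n_s}$, we may take $t=p$. We may also take $t=c'/\tau^2$ with $c'$ small and apply Markov's inequality. ∎

### B.2. Proof of Proposition A.1

Fix $x$ and suppress it from the notation. Define

$$G_j=\mathbb ER_{jj},\qquad\omega_j=\mathbb E\|RE_j\|_F^2,\qquad\Omega=\sum_j\omega_j,$$

$$T_g=\sum_j\big((I\otimes S_g)R\big)_{jj},\qquad\mu_g=\tau^2\,\mathbb ET_g.$$

Changing the sign of one coordinate preserves the law of the sources. Hence $(\mathbb ER^r)_{jk}=0$ for $j\ne k$ and every $r$. Also $\|G_j\|\le1$ and $\|G_j\|^2\le\omega_j\le q$.

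Let $\tilde\mu_g$ be the Frobenius projection of $\mu_g$ onto $\mathcal V$, and let $\eta=\max_g\|\mu_g-\tilde\mu_g\|$. Define $V_j$ by the formula in (a), with

$$\beta_g=\gamma_g-h\gamma_g\tilde\mu_g\gamma_g\in\mathcal V.$$

In Steps 1–3 we assume that

$$\tau^2\Omega+\eta\le c_1\tag{B.2}$$

for a small constant $c_1$. Step 4 removes this assumption. Implicit constants do not depend on $c_1$ or $c_0$, and $c_0$ is chosen after $c_1$.

**Step 1: an approximate equation for $G_j$.** Let $X$ be one observation from source $g$, and put $\tilde X=I_q\otimes X$. Then

$$\partial D/\partial X_j=h\tau^2\big(\tilde X\gamma_gE_j^\top+E_j\gamma_g\tilde X^\top\big).$$

Gaussian integration by parts and exchangeability of the observations give

$$\mathbb E\big((I\otimes S_g)R\big)_{jj}=\mathbb E[X_j\tilde X^\top RE_j]
=\lambda_{jg}\Big\{G_j-h\tau^2\,\mathbb E[T_g\gamma_gR_{jj}]-h\tau^2\,\mathbb E[\tilde X^\top RE_j\gamma_g\tilde X^\top RE_j]\Big\}.$$

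By exchangeability and Lemma B.1, the last expectation has norm at most

$$\mathbb E\|\tilde X^\top RE_j\|_F^2=\mathbb E\|(I\otimes S_g^{1/2})RE_j\|_F^2\lesssim\omega_j.$$

Next, $\|\dot T_g\|\lesssim\|R\|_F(\|\dot S_g\|_F+\|S_g\|\|\dot D\|_F)$. The Poincaré inequality and Lemma B.1 yield

$$\mathbb E\|T_g-\mathbb ET_g\|_F^2\lesssim\tau^2\Omega\le1,\qquad\mathbb E\|R_{jj}-G_j\|_F^2\lesssim\tau^2\omega_j^2.$$

By Cauchy–Schwarz, $\mathbb E[T_g\gamma_gR_{jj}]=(\mathbb ET_g)\gamma_gG_j+O(\omega_j)$. We obtain

$$\mathbb E\big((I\otimes S_g)R\big)_{jj}=\lambda_{jg}(I-h\mu_g\gamma_g)G_j+O(h\tau^2\omega_j).\tag{B.3}$$

Substituting this into $\mathbb E(DR)_{jj}=I$ gives

$$A_jG_j=I+O(\tau^2\omega_j),\qquad A_j:=\gamma_0+\sum_g\big\{(z_{jg}-x_g)\gamma_g-\lambda_{jg}\gamma_g\mu_g\gamma_g\big\}.$$

Hence $A_j$ is invertible, $\|A_j^{-1}\|\le2$ and $\|A_j^{-1}\|\asymp\|G_j\|$. Since $\|A_j-V_j\|\lesssim\eta$, it follows that

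$$\|V_j\|\ge\tfrac14,\qquad\|G_j\|\asymp\|V_j\|^{-1},\qquad\|G_j-V_j^{-1}\|\lesssim(\eta+\tau^2)\omega_j.\tag{B.4}$$

**Step 2: the size of $\Omega$.** The Poincaré inequality and Lemma B.1 give

$$\omega_j-\|G_j\|_F^2=\mathbb E\|(R-\mathbb ER)E_j\|_F^2\lesssim\tau^2\,\mathbb E\big[\kappa^2\|R\|_F^2\|RE_j\|_F^2\big]\lesssim\tau^2\Omega\,\omega_j.\tag{B.5}$$

By (B.2) and (B.4), $\omega_j\asymp\|V_j\|^{-2}$. Also $\|T_g\|\lesssim\|S_g\|_F\|R\|_F$, so

$$h\|\mu_g\|\lesssim h\tau^2\sqrt{d\,\Omega}=\sqrt{d/n_s}\,\sqrt{\tau^2\Omega}\lesssim\rho.\tag{B.6}$$

Thus $\|\beta_g-\gamma_g\|\lesssim\rho$, and $\|V_j-V_k\|\ge|z_j-z_k|/2$. If $j$ minimizes $\|V_j\|$, then $\|V_k\|\ge(1\vee|z_j-z_k|)/4$ for all $k$. Therefore

$$\Omega\asymp\sum_k\|V_k\|^{-2}\lesssim d_h,\qquad\tau^2\Omega\lesssim\rho^2.$$

**Step 3: the size of $\eta$.** Put $W_g=\tau^2\sum_j\lambda_{jg}V_j^{-1}\in\mathcal V$. By Cauchy–Schwarz, $h\|W_g\|\lesssim h\tau^2\sqrt{d\,d_h}\lesssim\rho^2$. Sum (B.3) over $j$, multiply by $\tau^2$ and use (B.4). This gives

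$$\mu_g(I+h\gamma_gW_g)=W_g+O\big((\eta+\tau^2)\rho^2\big).$$

The matrix $W_g(I+h\gamma_gW_g)^{-1}$ belongs to $\mathcal V$. Indeed, it is zero if $W_g=0$, and otherwise it equals $(W_g^{-1}+h\gamma_g)^{-1}$. Hence $\eta\lesssim(\eta+\tau^2)\rho^2$, which implies $\eta\le\tau^2$.

**Step 4: continuity.** By dominated convergence, $\tau^2\Omega+\eta$ is continuous in $x\in\mathbb R^K$ and tends to zero as $|x|\to\infty$. By Steps 2 and 3, it takes no value in $(C\rho^2,c_1]$. This interval is nonempty for small $c_0$. Since $\mathbb R^K$ is connected, (B.2) holds for every $x$. This proves (a) and (c).

**Step 5: dependence on $x$.** We have $\partial R/\partial x_i=R(\gamma_i\otimes I)R$, so

$$\|\partial\mu_g/\partial x_i\|\lesssim\tau^2\,\mathbb E\big[\|S_g\|\|R\|_F^2\big]\lesssim\rho^2.$$

Anticommutation gives $(\gamma_0\otimes I)R+R(\gamma_0\otimes I)=2R^2$. The $\gamma_0$-coordinate of $\tilde\mu_g$ is therefore

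$$q^{-1}\tau^2\,\mathbb E\operatorname{tr}[(\gamma_0\otimes S_g)R]=q^{-1}\tau^2\,\mathbb E\operatorname{tr}[(I\otimes S_g)R^2]=O(\rho^2).$$

It follows that $V_j(x)$ has coordinates $\big(1+O(\rho^2),\ z_j-x-s_j(x)\big)$, where $s_j:\mathbb R^K\to\mathbb R^K$ is $O(\rho^2)$-Lipschitz. By (B.6), $|s_j|\le1/h$. Let $y_j$ be the fixed point of the contraction $x\mapsto z_j-s_j(x)$. Then $y_j\in[0,(M+1)/h]^K$ and

$$|z_j-x-s_j(x)|=(1+O(\rho^2))\,|x-y_j|.$$

This proves (b). ∎

### B.3. Proof of Proposition A.2

Let $\mathcal G$ be the event that $\kappa\le3$ and $\operatorname{tr}R_x^{2r}\le2\mathbb E\operatorname{tr}R_x^{2r}$ for all $x\in\mathcal X$ and $r\in[m]$. Lemma B.1, a union bound and (A.1) give

$$\mathbb P(\mathcal G^c)\le e^{-c/\tau^2}\le e^{-cL/c_0^2}.\tag{B.7}$$

By choosing $c_0$, we can make this smaller than any prescribed negative power of $d+n_s$. On $\mathcal G$, we have $\operatorname{tr}R_x^2\lesssim d_h$.

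If $i,i'\ge1$ and $i+i'=r+1$, then $s^it^{i'}\le st^r+s^rt$ for all $s,t\ge0$. Applying this to the eigenvalues of $R_x^2$ gives

$$(\operatorname{tr}R_x^{2i})R_x^{2i'}\preceq(\operatorname{tr}R_x^2)R_x^{2r}+(\operatorname{tr}R_x^{2r})R_x^2.\tag{B.8}$$

**Step 1: expectations of powers.** Fix $x\in\mathcal X$ and suppress it. We show by induction over $r=2,4,8,\dots,2m$ that

$$\|\mathbb E(R^r)_{jj}-\phi_j^rI\|\lesssim a_r(j):=\rho^2\phi_j^r+\tau^2\phi_j^2\sum_k\phi_k^{r/2+2}.\tag{B.9}$$

Put $b_r(j)=\mathbb E\|R^rE_j\|_F^2$ and $w_r(j)=\mathbb E\|(R^r-\mathbb ER^r)E_j\|_F^2$. Since $\mathbb ER^r$ is block diagonal,

$$\mathbb E(R^{2r})_{jj}=\big(\mathbb E(R^r)_{jj}\big)^2+O(w_r(j)),\qquad b_r(j)=\|\mathbb E(R^r)_{jj}\|_F^2+w_r(j).\tag{B.10}$$

The case $r=2$ of (B.9) follows from (B.10), (B.5) and Proposition A.1(c).

Suppose that (B.9) holds for some $r\le m$. The Poincaré inequality, (B.1) and (B.8) give

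$$\begin{aligned}
w_r(j)&\lesssim\tau^2\,\mathbb E\Big[\kappa^2\big(\operatorname{tr}R^2\,\|R^rE_j\|_F^2+\operatorname{tr}R^{2r}\,\|RE_j\|_F^2\big)\Big]\\
&\lesssim\rho^2b_r(j)+\tau^2\phi_j^2\sum_kb_r(k).
\end{aligned}\tag{B.11}$$

For the second summand we used Hölder's inequality and Lemma B.1. For the first we split according to $\mathcal G$. The contribution of $\mathcal G^c$ is $O(\tau^2d\,\mathbb P(\mathcal G^c)^{1/2})$. By (B.7), this is $O(\rho^2b_r(j))$, because Jensen's inequality gives $b_r(j)\gtrsim\phi_j^{2r}\gtrsim n_s^{-r}$.

Next, use (A.3) together with

$$\phi_j^r\phi_k^{r/2}\le\phi_j^{2r}+\phi_k^r,\qquad\Big(\sum_k\phi_k^{r/2+2}\Big)^2\le\sum_k\phi_k^2\sum_k\phi_k^{r+2}.$$

These show that $\phi_j^ra_r(j)+a_r(j)^2\lesssim a_{2r}(j)$. Hence

$$\big(\mathbb E(R^r)_{jj}\big)^2=\phi_j^{2r}I+O(a_{2r}(j)).\tag{B.12}$$

Combine (B.10)–(B.12) and absorb the term $\rho^2b_r(j)$ to get

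$$b_r(j)\lesssim\phi_j^{2r}+a_{2r}(j)+\tau^2\phi_j^2\sum_kb_r(k).$$

Sum over $j$. Since $\tau^2\sum_j\phi_j^2\lesssim\rho^2$, the last term can be absorbed as well, and

$$\mathbb E\operatorname{tr}R^{2r}=\sum_kb_r(k)\lesssim\sum_k\phi_k^{r+2}.\tag{B.13}$$

Thus $b_r(j)\lesssim\phi_j^{2r}+a_{2r}(j)$, and (B.11) gives $w_r(j)\lesssim a_{2r}(j)$. With (B.10) and (B.12), this completes the induction.

For $r\in\{\ell,m\}$, both $r$ and $r/2+2$ are at least $K+3$. By (A.2) and (A.4), the sum of $a_r(j)$ over $x\in\mathcal X$ is $O(\rho^2)$. The matrices involved are block diagonal, so

$$\|(\mathbb ER_x^r-\bar R_x^r)\|_{\rm col}\lesssim\rho^2,\qquad\|(\bar R_x^r)\|_{\rm col}\lesssim1.\tag{B.14}$$

By (B.13), $\operatorname{tr}R_x^{2r}\lesssim\nu_x$ on $\mathcal G$ for these two values of $r$. In particular, $\operatorname{tr}F_x=q^{-1}\operatorname{tr}R_x^{2\ell}\lesssim N(h)$ on $\mathcal G$.

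**Step 2: reduction to Gaussian matrices.** Let $\Gamma$ be an independent $qd\times qd$ matrix of standard Gaussian entries. Given $\Xi$, the derivative $\dot D$ in an independent Gaussian direction is centered Gaussian. By (B.1), its covariance is dominated by that of $C\kappa\tau\Gamma$.

Let $\mathsf N$ be one of the three norms $\|(A_x)\|_{\rm col}$, $\|(\sqrt{\nu_x}A_x)\|_{\rm col}$ and $\max_x\|A_x\|$ on families of matrices. For $r\le m$, (G1) and (G2) give

$$\big\|\mathsf N\big((R_x^r-\mathbb ER_x^r)_x\big)\big\|_{L^4}\lesssim\tau+\tau\sum_{\substack{i+i'=r+1\\i,i'\ge1}}\Big\|\mathbf 1_{\mathcal G}\,\mathbb E_\Gamma\,\mathsf N\big((R_x^i\Gamma R_x^{i'})_x\big)\Big\|_{L^4}.\tag{B.15}$$

The first term accounts for $\mathcal G^c$. There the inner expectation is at most $e^{CL}$, and (B.7) applies.

For nonrandom nonzero symmetric matrices $P_x,Q_x$, the stack $X=(P_x\Gamma Q_x)_x$ satisfies

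$$\sigma(X)^2\le\Big\|\sum_x\|P_x\|_F^2Q_x^2\Big\|\vee\Big\|\sum_x\|Q_x\|_F^2P_x^2\Big\|.\tag{B.16}$$

Indeed, the first matrix on the right is $\mathbb EX^\top X$. For a vector $w=(w_x)_x$,

$$\mathbb E|X^\top w|^2=\sum_{a,a'}\Big|\sum_xQ_x(a,a')P_xw_x\Big|^2\le\Big\|\sum_x\|Q_x\|_F^2P_x^2\Big\|\sum_{a,a',x}\frac{Q_x(a,a')^2}{\|Q_x\|_F^2}|w_x|^2,$$

where $Q_x(a,a')$ denotes a scalar entry. The last sum equals $|w|^2$, which proves (B.16). Note also that $v(X)$ is the norm of the linear map $\Gamma\mapsto X$ between Frobenius norms.

**Step 3: preliminary bounds.** Put $B=\|(\sqrt{\nu_x}R_x)\|_{\rm col}$, a bounded random variable. By Proposition A.1(c) and (A.4), $\|(\sqrt{\nu_x}\,\mathbb ER_x)\|_{\rm col}\lesssim\sqrt{d_h}$. On $\mathcal G$, the stack $(\sqrt{\nu_x}R_x\Gamma R_x)_x$ has $\sigma\lesssim\sqrt{d_h}\,B$ and $v\le B$. Thus (B.15) and (G3) give $\|B\|_{L^4}\lesssim\sqrt{d_h}+\varepsilon\|B\|_{L^4}$, and so

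$$\|B\|_{L^4}\lesssim\sqrt{d_h}.\tag{B.17}$$

Now let $r\in\{\ell,m\}$, $i+i'=r+1$ and $X=(R_x^i\Gamma R_x^{i'})_x$. In an eigenbasis of $R_x$, one sees that

$$\|R_x^iAR_x^{i'}\|_F^2\le\|R_x^rA\|_F^2+\|AR_x^r\|_F^2.$$

Together with (B.8), (B.14) and (B.16), this shows that on $\mathcal G$,

$$\sigma(X)\lesssim\sqrt{d_h}\,(1+\Delta_r)+B,\qquad v(X)\lesssim1+\Delta_r.\tag{B.18}$$

By (B.14), (B.15), (B.17) and (G3), we have $\|\Delta_r\|_{L^4}\lesssim\varepsilon(1+\|\Delta_r\|_{L^4})$. Hence $\|\Delta_r\|_{L^4}\lesssim\varepsilon$ for $r\in\{\ell,m\}$.

Finally, put $\Delta_*=\max_x\|R_x-\bar R_x\|$. Each $\|R_x\Gamma R_x\|$ is a $1$-Lipschitz function of $\Gamma$. By (G4) and Gaussian concentration, $\mathbb E_\Gamma\max_x\|R_x\Gamma R_x\|\lesssim\sqrt{d_h}+\sqrt L$ on $\mathcal G$. Then (B.15) and Proposition A.1(c) give $\|\Delta_*\|_{L^4}\lesssim\varepsilon$.

**Step 4: the sharp logarithmic term.** Take $r=m$, let $X$ be as in Step 3, and put $\bar X=(\bar R_x^i\Gamma\bar R_x^{i'})_x$. One of $i,i'$ exceeds $\ell$, and both are at least one. By (A.4), $\sum_x\phi_{xj}^i\phi_{xk}^{i'}\lesssim\psi_{jk}$.

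Expand the $q\times q$ blocks of $\bar X$ into scalar entries. This writes $\bar X$ as a sum of $q^4$ matrices. Apart from zero rows and columns, each has the entry $c_{xjk}\Gamma'_{jk}$ in row $(x,j)$ and column $k$. Here $\Gamma'$ is a $d\times d$ standard Gaussian matrix, and $\sum_x|c_{xjk}|\lesssim\psi_{jk}$.

For any vector $c$, we have $cc^\top\preceq\|c\|_1\mathrm{diag}(|c_x|)$. Each summand is therefore dominated in covariance by a matrix with independent Gaussian entries of variances $C\psi_{jk}|c_{xjk}|$. These variances are bounded, and their row and column sums are $O(d_h)$. By (G2) and the independent case of (G3),

$$\sigma(\bar X)\lesssim\sqrt{d_h},\qquad\mathbb E\|\bar X\|\lesssim\sqrt{d_h}+\sqrt L.\tag{B.19}$$

It remains to treat $X-\bar X$. If $i>\ell$, then, suppressing $x$,

$$R^iAR^{i'}-\bar R^iA\bar R^{i'}=R^{i-\ell}(R^\ell-\bar R^\ell)AR^{i'}+(R^{i-\ell}-\bar R^{i-\ell})\bar R^\ell AR^{i'}+\bar R^{i-\ell}\bar R^\ell A(R^{i'}-\bar R^{i'}).$$

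Sum the squared Frobenius norms over $x$ and use (B.14). This gives $v(X-\bar X)\lesssim\Delta_\ell+\Delta_*$. The case $i'>\ell$ follows by transposing each block.

Since $\sigma(X-\bar X)\le\sigma(X)+\sigma(\bar X)$, we can apply (G3) to $X-\bar X$ and use (B.18) and (B.19). On $\mathcal G$,

$$\mathbb E_\Gamma\|X\|\lesssim\sqrt{d_h}\,(1+\Delta_m)+B+\sqrt L+L^{3/2}(\Delta_\ell+\Delta_*).$$

Substituting into (B.15), and using (B.14) and Step 3, we conclude that

$$\|\Delta_m\|_{L^4}\lesssim\rho+\tau\sqrt L+\tau L^{3/2}\varepsilon\lesssim\rho+\tau\sqrt L+\tau^2L^3.\qquad∎$$
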